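# On the Uniqueness of Global Minimizers of Real Robust Phase Retrieval under the Absolute Range Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aravkin, Burke and He introduced the Absolute Range Property (ARP) as a phase retrieval analogue of the Null Space Property. ARP guarantees that $\ell_1$ minimization removes sparse noise from the magnitudes $|Ax_*|$. It does not say that these magnitudes determine $\pm x_*$, and uniqueness has been obtained from a separate random model for $A$. We ask whether ARP can supply uniqueness by itself. For absolute magnitudes there is a sharp threshold $s_*\approx0.1450$. In high dimension, every matrix of full column rank whose ARP corrects a fraction $s>s_*$ of the measurements does stable phase retrieval, with a dimension-free constant of the optimal order $s-s_*$. Below $s_*$ uniqueness can fail, and we classify the failures near the threshold. For squared magnitudes we show that ARP forces stable phase retrieval at a fraction strictly smaller than the one Gaussian matrices correct.

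## 1. Introduction

In real robust phase retrieval one is given $A\in\mathbb R^{m\times n}$ and a vector $b$ that differs from $|Ax_*|^p$ in at most $L$ entries, where $p\in\{1,2\}$. The signal is estimated by solving
$$\min_x\ f_p(x):=\big\||Ax|^p-b\big\|_1 .$$
Following the program of Candès and Tao [7], Aravkin, Burke and He [2] isolated a deterministic condition, the $p$-Absolute Range Property ($p$-ARP) of order $L$, under which
$$\operatorname{argmin}f_p=\{x:\ |Ax|=|Ax_*|\}.\tag{1.1}$$

Here the analogy with compressed sensing is incomplete. The Null Space Property is equivalent to *unique* recovery [8], whereas the set (1.1) can be large. For the matrix $(I_n,I_n,I_n)^T$, the example of ARP in [2], it can have $2^n$ elements. To reduce (1.1) to $\{\pm x_*\}$, and to show that $f_p$ is sharp, [2] returns to the assumption that $A$ is Gaussian. This suggests a question. *If a matrix corrects enough errors in the magnitudes, must the magnitudes determine the signal?*

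**Contributions.** Say that $p$-ARP holds at *level* $s$ if it holds for some order $L\ge sm$. Huang, Li and Xu [16] showed that sufficiently tall Gaussian matrices reach every level below $s_1\approx0.2043$ for $p=1$, and below $s_2\approx0.1185$ for $p=2$. The corresponding constant for linear measurements is $s_0\approx0.2390$ [12, 19]. Put
$$s_*:=\frac{s_1}{1+2s_1}\approx0.1450 .$$
We prove the following for arbitrary matrices of large rank $n$, with no restriction on $m$.

1. 1-ARP at a level $s>s_*$ implies
$$\big\||Ax|-|Ay|\big\|_1\ge c\,(s-s_*)\min_\pm\|A(x\pm y)\|_1\qquad\forall\,x,y\in\mathbb R^n$$
with a universal $c>0$ (Theorem 4.2). Hence $\pm x_*$ are the only minimizers and $f_1$ is sharp. Both the threshold $s_*$ and the order $s-s_*$ are optimal (Theorem 4.8).
2. For $s_0/2<s<s_*$, where $s_0/2\approx0.1195$, the largest possible number of minimizers is exactly four. Above $s_1/(1+3s_1)\approx0.1267$, uniqueness fails only if, in some basis, one coordinate of the signal is measured separately from all the others (Theorem 4.4).
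3. There is a level strictly below $s_2$ at which 2-ARP implies uniqueness and sharpness (Theorem 4.6). We do not determine the exact threshold for $p=2$.

Injectivity of $\pm x\mapsto|Ax|$ is characterized by the complement property [3], and stability by its quantitative versions [4, 5]. We use the formulation of Freeman, Oikhberg, Pineau and Taylor [15], in which stability means that the range of $A$ contains no almost disjoint pair. Such conditions are usually verified from distributional assumptions, such as small-ball estimates [11, 13] or independence [1]. The closest works, [2] and [16], derive both error correction and stability from the Gaussian law. To our knowledge, no earlier result derives the second property from the first.

Section 2 gives the definitions and the plan of proof. Section 3 finds, in any matrix, a set of rows that behaves like a Gaussian matrix with rescaled rows. Section 4 contains the main results, and Section 5 applies them to $f_p$. The technical lemmas are proved in the Appendix.

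### 1.1. Notation

Throughout, $A$ has rank $n$, rows $a_i^T$ and range $E\subseteq\mathbb R^m$. Products, minima $\wedge$ and scalar functions act on vectors entrywise. The vector $z_T$ equals $z$ on $T$ and $0$ elsewhere, and $\|\cdot\|$ is the Euclidean norm. We write $\langle z\rangle=\frac1m\sum_iz_i$ and $\mu(S)=|S|/m$. The letters $c,C$ denote positive constants, which are universal unless a dependence is shown. The variables $G,G'$ are independent standard Gaussians, with density $\phi$ and upper tail $\bar\Phi$.

## 2. The Roadmap

**Definition 2.1** ($p$-ARP [2]). $A$ satisfies $p$-ARP of order $L\in\mathbb N$ for $\psi\in(0,1)$ if
$$\|(|Ax|^p-|Ay|^p)_T\|_1\le\psi\,\|(|Ax|^p-|Ay|^p)_{T^c}\|_1\qquad\forall\,x,y\in\mathbb R^n,\ |T|\le L .$$

With $u=A(x-y)$ and $v=A(x+y)$,
$$\big||Ax|-|Ay|\big|=|u|\wedge|v|,\qquad \big||Ax|^2-|Ay|^2\big|=|uv| .$$
A *test vector* is a nonzero vector of the form $|u|\wedge|v|$ (for $p=1$) or $|uv|$ (for $p=2$), with $u,v\in E$. Thus $p$-ARP says that every test vector $z$ satisfies
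$$\|z_{T^c}\|_1-\|z_T\|_1\ge\frac{1-\psi}{1+\psi}\|z\|_1\qquad\forall\,|T|\le L.\tag{2.1}$$
In particular, every test vector has more than $2L$ nonzero entries.

**Definition 2.2** (Stability constants). With infima over nonzero $u,v\in E$, set
$$\kappa_1(A)=\inf\frac{\||u|\wedge|v|\|_1}{\min\{\|u\|_1,\|v\|_1\}},\qquad \kappa_2(A)=\inf\frac{\|uv\|_1}{\|u\|\,\|v\|}.$$

If $\kappa_p(A)>0$, then $A$ *does phase retrieval*, that is, $|Ax|=|Ay|$ implies $x=\pm y$. Like ARP, these constants depend only on $E$.

To express the Gaussian thresholds, introduce the tent function and its truncations,
$$\omega(r)=\min\{r/2,\ 1-r/2\},\qquad \omega_M=\max\{\omega,-M\}.$$
Call a random variable $Z\ge0$ *admissible* if $\mathbb EZ^2\le11$ and $\mathbb P(Z\le\theta)\le2\sqrt\theta$ for all $\theta>0$. For such $Z$ put
$$\Omega_Z(t)=\max\{\mathbb E\,\omega(tZ),-\tfrac12\},\qquad\beta(Z)=\max_{t\ge0}\Omega_Z(t).$$
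Since $\mathbb EZ\ge1/32$, the maximum is attained at some $t\le64$. Hence $\beta$ is Lipschitz on admissible variables for the $L^1$ distance. If $Z$ has no atoms, then
$$\tfrac{d}{dt}\,\mathbb E\,\omega(tZ)=\tfrac12\mathbb EZ-\mathbb E[Z;\,tZ>1],\tag{2.2}$$
so $\beta(Z)$ is the probability of the upper tail that carries half of $\mathbb EZ$. The constants of the introduction are
$$s_0=\beta(|G|)=2\bar\Phi\big(\sqrt{2\log2}\big)=0.23903\ldots,$$
$$s_1=\inf_{\alpha^2+\alpha'^2\ge1}\beta\big(|G|\wedge|\alpha G+\alpha'G'|\big),\qquad s_2=\min_{\alpha^2+\alpha'^2=1}\beta\big(|G|\,|\alpha G+\alpha'G'|\big).\tag{2.3}$$
All these variables are admissible, and so is $|G^2-x^2|$ for $|x|\le2$. The constants $s_1,s_2$ are evaluated numerically in [16]. From that evaluation we use only
$$0.2<s_1<0.21,\qquad s_2>0.1183 .\tag{2.4}$$

The proof for $p=1$ is a count of rows. Every matrix has a *core* $H\subseteq[m]$, and ARP forces the core to contain at least about $L/s_1\approx4.89L$ rows. An ambiguity is a pair of nonzero vectors $u,v\in E$ with disjoint supports.

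- If both vectors meet the core, each occupies at least about $L/s_0$ of its rows. This costs $8.37L$ rows.
- Otherwise one vector lies outside the core, where it occupies more than $2L$ rows. This costs $6.89L=L/s_*$ rows in all.

Schematically,
$$\text{1-ARP}\ \overset{\text{Lem 3.4, 4.1}}{\Longrightarrow}\ \text{large stable core}\ \overset{\text{Thm 4.2}}{\Longrightarrow}\ \kappa_1(A)\gtrsim s-s_*\ \overset{\text{Thm 5.1}}{\Longrightarrow}\ f_1\text{ sharp at }\pm x_* .$$
For $p=2$ this count gives nothing, because $2/s_0<1/s_2$. There we show that an ambiguous pair would produce a vector in $E$ of roughly constant modulus, and that such a vector violates ARP.

## 3. The core of a matrix under p-ARP

The first lemma is a form of the standard variational formula for the sum of the largest entries of a vector (cf. [18]).

**Lemma 3.1.** *Let $A$ satisfy $p$-ARP at level $s>0$, and let $z$ be a test vector. There is $t>0$ with*
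$$\langle\omega(tz)\rangle\ge s,\qquad 2s\le t\langle z\rangle\le2 .$$

*Proof.* Let $T$ index the $L$ largest entries of $z$, and let $1/t$ be the smallest of these entries. It is positive by (2.1). Then
$$\sum_i\omega(tz_i)=L+\frac t2\big(\|z_{T^c}\|_1-\|z_T\|_1\big)\ge sm .$$
The bounds on $t$ follow from $\omega(r)\le r/2$ and $\omega(r)\le1-r/2$. ∎

The next two lemmas hold for every matrix and are proved in the Appendix. The first is a variant of the radial isotropic position of Barthe [6] and Forster [14], and of the Forster decomposition [10]. The second is a version of the principle of Diaconis and Freedman [9] that most projections of weakly correlated vectors look Gaussian.

**Lemma 3.2** (The core). *There are a nonempty set $H\subseteq[m]$ and a centered Gaussian vector $h\in E$ with the following properties. Off $H$, $h$ vanishes. For $i\in H$, $h_i=r_iG_i$ with a constant $r_i>0$ and a standard Gaussian $G_i$, and*
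$$\sum_{j\in H}(\mathbb E\,G_iG_j)^2\le 2m/n .\tag{3.1}$$

Fix such $H$ and $h$, and put $r_i=0$ off $H$. Let $h'=(r_iG_i')$ be an independent copy of $h$.

**Lemma 3.3.** *Fix $M\ge1$ and $S\subseteq H$. For $i\in S$, fix $c_i\ge0$ and an even function $F_i$ on $\mathbb R^2$ such that $Z_i=F_i(G_i,G_i')$ is admissible. With probability at least $1/2$,*
$$\frac1m\sum_{i\in S}\omega_M(tc_iZ_i)\le\frac1m\sum_{i\in S}\Omega_{Z_i}(tc_i)+C_0\Big(\frac1M+\frac M{\sqrt n}\Big)\qquad\forall\,t>0,$$
*where $C_0$ is universal.*

Unless stated otherwise, we take $M=n^{1/4}$ and use $\omega\le\omega_M$ on the left.

**Lemma 3.4** ($p$-ARP $\Rightarrow$ large core). *If $A$ satisfies $p$-ARP at level $s>0$, then $\mu(H)\ge s/s_p-Cn^{-1/4}$.*

*Proof.* Let $Z$ be one of the variables in (2.3), with parameters $\alpha,\alpha'$. Almost surely, the pair $h$, $\alpha h+\alpha'h'$ gives a test vector supported on $H$. Its entries there are $r_i^pZ_i$, where each $Z_i$ has the law of $Z$. Lemmas 3.1 and 3.3 give
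$$s\le\beta(Z)\mu(H)+2C_0n^{-1/4}.$$
Take the infimum over $Z$. ∎

## 4. p-ARP ⟹ stability ⟹ uniqueness

### 4.1. p = 1

We first show that a vector of $E$ that meets the core must be large on more than half of all the rows. Any two such vectors therefore overlap.

**Lemma 4.1** (1-ARP $\Rightarrow$ stable core). *Let $s>s_0/2$ and $n\ge n_0(s)$. If $A$ satisfies 1-ARP at level $s$, then*
$$\big\||u|\wedge|v|\big\|_1\ge c(s)\min\{\|u_H\|_1,\|v_H\|_1\}\qquad\forall\,u,v\in E .$$

*Proof.* Shrinking one of the two vectors can only decrease the left side. So we may assume $\langle|u_H|\rangle=\langle|v_H|\rangle=1$. Put $\epsilon=(s-s_0/2)/3$. Choose $M\geq1$, and then $n_0$, so that the error term in Lemma 3.3 is at most $\epsilon$. Set
$$K=(M+1)/s,\qquad \tau_j=(\epsilon/K)^j,\qquad J=\lceil2/\epsilon\rceil .$$
The intervals $(\epsilon\tau_j,K\tau_j]$, $1\le j\le J$, are disjoint. Hence for some $\tau=\tau_j$ the set
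$$D=\{i:\ |u_i|\text{ or }|v_i|\text{ lies in }(\epsilon\tau,K\tau]\}$$
has $\mu(D)\le\epsilon$. Let $S_u=\{i\in H:|u_i|>K\tau\}$, and define $S_v$ likewise.

By Lemma 3.3 there is a realization of $h$, with support exactly $H$, such that
$$\frac1m\sum_{i\in S_u}\omega_M(t|h_i|)\le s_0\,\mu(S_u)+\epsilon\qquad\forall\,t>0.\tag{4.1}$$
As $\theta$ increases from $0$ to $\infty$, the average $\langle|u|\wedge\theta|h|\rangle$ increases continuously from $0$ to $1$. Since $\tau<1$, we can choose $\theta$ so that the test vector $z=|u|\wedge\theta|h|$ has $\langle z\rangle=\tau$. Lemma 3.1 gives $t\in[2s/\tau,\,2/\tau]$ with $\langle\omega(tz)\rangle\ge s$. Each index falls under one of the following cases.

- If $i\notin H$ or $|u_i|\le\epsilon\tau$, then $\omega(tz_i)\le tz_i/2\le\epsilon$.
- If $i\in D$, then $\omega(tz_i)\le1/2$.
- If $i\in S_u$, then $\omega(tz_i)\le\omega_M(t\theta|h_i|)$. This is clear when $z_i=\theta|h_i|$. Otherwise $z_i=|u_i|>K\tau$, and $\omega(tz_i)\le1-sK=-M$.

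Summing and using (4.1), we obtain $s\le s_0\mu(S_u)+\frac52\epsilon$. Since $s=s_0/2+3\epsilon$ and $s_0<1/4$, this gives $\mu(S_u)\ge\frac12+2\epsilon$. The same argument applies to $S_v$. Therefore $\mu(S_u\cap S_v)\ge4\epsilon$, and
$$\langle|u|\wedge|v|\rangle\ge4\epsilon K\tau_J=:c(s).\qquad∎$$

By (2.4),
$$\frac{s_1}{1+4s_1}<\frac{s_0}2<\frac{s_1}{1+3s_1}<s_* .\tag{4.2}$$

**Theorem 4.2** (1-ARP $\Rightarrow$ stability). *There are universal constants $c,C>0$ with the following property. If $s>s_*$, $n\ge C(s-s_*)^{-4}$, and $A$ satisfies 1-ARP at level $s$, then*
$$\kappa_1(A)\ge c\,(s-s_*).$$

*Proof.* Let $u\in E$ with $\langle|u|\rangle=1$. Apply Lemma 3.1 to the test vector $|u|$, so that $t\le2$. Bounding $\omega(t|u_i|)$ by $|u_i|$ on $H$ and by $1/2$ off $H$ gives $s\le\langle|u_H|\rangle+\frac12\mu(H^c)$. By Lemma 3.4,
$$\langle|u_H|\rangle\ge s-\frac12+\frac{s}{2s_1}-C'n^{-1/4}=\frac{s-s_*}{2s_*}-C'n^{-1/4}\ge s-s_*,$$
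provided $C$ is large. Thus $\|u_H\|_1\ge(s-s_*)\|u\|_1$ for all $u\in E$. The matrix also satisfies 1-ARP at the fixed level $s_*>s_0/2$. Lemma 4.1 at that level has universal constants, and it completes the proof. ∎

To describe what happens below $s_*$, we need a bound of McMullen and Shephard [17], stated there for centrally symmetric polytopes. A short proof is in the Appendix.

**Lemma 4.3.** *Suppose every nonzero $w$ in some two-dimensional subspace of $\mathbb R^S$ satisfies $\|w_T\|_1<\|w_{S\setminus T}\|_1$ for all $|T|\le L$. Then $|S|>3L$.*

**Theorem 4.4** (Ambiguities below the threshold). *Let $s>s_0/2$ and $n\ge n_0(s)$, and let $A$ satisfy 1-ARP at level $s$.*

*(a) For every $x_*$, the set $\{x:|Ax|=|Ax_*|\}$ has at most four elements.*

*(b) Suppose $s>s_1/(1+3s_1)$ and $A$ does not do phase retrieval. Then, after a permutation of the rows and a change of basis in $\mathbb R^n$,*
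$$A=\begin{pmatrix}a&0\\0&A'\end{pmatrix},$$
*where $a$ is a single column and $\kappa_1(A')\ge c$.*

*Proof.* By Lemma 3.4 and (4.2), for large $n$ we have $|H^c|<4L$, and in case (b) we have $|H^c|<3L$. By Lemma 4.1, of any two disjointly supported vectors in $E$, one vanishes on $H$.

(a) Suppose the set contains $x_*,x_1,x_2$, pairwise distinct up to sign. The vectors $A(x_*\pm x_j)$ have disjoint supports. After changing the sign of $x_j$ if necessary, $u^j=A(x_*-x_j)$ has support $S_j\subseteq H^c$. Moreover $u^j=2(Ax_*)_{S_j}$. Hence $S_1,S_2$ are nonempty and distinct, and $u^1-u^2$ has support $S_1\triangle S_2$.

The pairwise minima of $|u^1|$, $|u^2|$ and $|u^1-u^2|$ have the disjoint supports $S_1\cap S_2$, $S_1\setminus S_2$ and $S_2\setminus S_1$. At least two of these sets are nonempty. Each nonempty one is the support of a test vector, so it has more than $2L$ elements. This contradicts $|H^c|<4L$.

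(b) There is a nonzero $u\in E$ with support $S\subseteq H^c$. For every $w\in E$ we have $|w_S|=|w|\wedge\theta|u|$ once $\theta$ is large. So every nonzero $|w_S|$ is a test vector. Since $|S|<3L$, Lemma 4.3 shows that $\{w_S:w\in E\}$ is one-dimensional. Therefore
$$E=\mathbb Ru\oplus\{w\in E:w_S=0\},$$
which is the stated block form. The block $A'$ has rank $n-1$, has fewer than $m-2L$ rows, and inherits 1-ARP of order $L$. Its level is at least $s/(1-2s)>s_1/(1+s_1)>s_*$, so Theorem 4.2 applies to it. ∎

### 4.2. p = 2

Write $\Omega_0=\Omega_{|G|}$. This function is $\frac12$-Lipschitz, vanishes at $0$, and equals $-\frac12$ on $[4,\infty)$. Define
$$B(w)=\beta\big(|G^2-w^2/4|\big)\quad(0\le w\le2),\qquad B(w)=\tfrac12\quad(w>2).$$
The following scalar inequality is proved in the Appendix.

**Lemma 4.5.** *$B(w)+2\Omega_0(w)\le0.5912$ for all $w\ge0$.*

**Theorem 4.6** (2-ARP $\Rightarrow$ stability). *There are universal constants $s_2'<s_2$, $c>0$ and $n_0$ such that, for $n\ge n_0$, 2-ARP at level $s_2'$ implies $\kappa_2(A)\ge c$.*

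*Proof.* Suppose not. Then there is a sequence of matrices with $n\to\infty$ and levels $s\to s_2$, together with vectors $u,v\in E$ such that
$$\langle u^2\rangle=\langle v^2\rangle=1,\qquad\langle|uv|\rangle\to0 .$$
All limits below are along this sequence.

*Step 1: the scales $r_i$ are almost equal.* Let $Z$ attain $s_2$ in (2.3). The test vector used in Lemma 3.4 shows that $\langle\Omega_Z(tr^2)\rangle\ge s_2-o(1)$ for some $t>0$. The law of $Z$ has support $[0,\infty)$, so $\mathbb E\,\omega(tZ)$ is strictly concave in $t$ by (2.2). Hence $\Omega_Z$ is bounded away from $s_2$ outside any neighborhood of its unique maximizer, which is positive. After multiplying $h$ by a constant, we conclude that
$$\mu\{i:|r_i-1|>\delta\}\to0\qquad\forall\,\delta>0.\tag{4.3}$$

*Step 2: combining $u$ and $v$.* Let $U=\{i:|u_i|>1/10\}$. Lemma 3.1 applied to $u^2$ gives $s\le\frac1{100}+\frac12\mu(U)$, so eventually $\mu(U)\ge1/5$. By (4.3), $|uh|$ is then almost surely nonzero. Lemmas 3.1 and 3.3, with $c_i=|u_i|r_i$ and $Z_i=|G_i|$, give $t_1>0$ such that $\langle\Omega_0(t_1|u|r)\rangle\ge s_2-o(1)$.

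The function $\Omega_0$ is Lipschitz and eventually constant, so $\Omega_0(\rho x)\to\Omega_0(x)$ uniformly in $x\ge0$ as $\rho\to1$. Thus (4.3) yields
$$\langle\Omega_0(t_1|u|)\rangle\ge s_2-o(1).$$
If $t_1\ge40$, then $\Omega_0(t_1|u_i|)=-\frac12$ on $U$, and the left side is at most $\frac45s_0-\frac1{10}<0.1$. So eventually $t_1<40$. Choose $t_2<40$ for $v$ in the same way, and put $w=t_1u+t_2v\in E$. Entrywise,
$$\big|\Omega_0(|w|)-\Omega_0(t_1|u|)-\Omega_0(t_2|v|)\big|\le t_1|u|\wedge t_2|v|\le40|uv|^{1/2}.$$
The average of the right side tends to zero. Therefore
$$\langle\Omega_0(|w|)\rangle\ge2s_2-o(1).\tag{4.4}$$

*Step 3: testing $h$ against $w$.* Consider the test vector $|(h-w/2)(h+w/2)|$. On the set $S=\{i:r_i\ge\frac12,\ |w_i|\le2\}$ its entries are $r_i^2|G_i^2-x_i^2|$, where $x_i=|w_i|/(2r_i)\le2$. Use Lemma 3.1, then Lemma 3.3 on $S$ and the bound $\omega\le\frac12$ off $S$. This gives
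$$s_2-o(1)\le\frac1m\sum_{i\in S}\beta\big(|G^2-x_i^2|\big)+\frac12\mu(S^c)=\langle B(|w|)\rangle+o(1).\tag{4.5}$$
The equality follows from (4.3) and the uniform continuity of $x\mapsto\beta(|G^2-x^2|)$ on $[0,2]$.

Adding (4.5) to twice (4.4) and applying Lemma 4.5, we find $5s_2\le0.5912$. But $5s_2>0.5915$ by (2.4). ∎

### 4.3. Optimality

The examples rest on the following result. It is the robust outlier bound condition of [16, Definition 1 and Section 4], with $x-y$ and $x+y$ renamed $x$ and $y$.

**Lemma 4.7** ([16]). *Let $0<\sigma<s_p$ and $N\ge C(\sigma)n$, and let $W\in\mathbb R^{N\times n}$ have independent standard Gaussian entries. With probability tending to one as $N\to\infty$,*
$$\|z_{T^c}\|_1-\|z_T\|_1\ge c(\sigma)Nd\qquad\forall\,x,y\in\mathbb R^n,\ |T|\le\sigma N .$$
*Here $z=|Wx|\wedge|Wy|$ and $d=\min\{\|x\|,\|y\|\}$ for $p=1$, while $z=|Wx||Wy|$ and $d=\|x\|\|y\|$ for $p=2$.*

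For any fixed matrix, $\|z\|_1$ is at most a constant times $d$. A lower bound of this form therefore implies (2.1) for some $\psi<1$.

**Theorem 4.8.** *For every $n\ge2$ the following matrices exist, with $m\le C(s)n$.*

*(a) For $0<s<s_p/(1+2s_p)$, a matrix with $p$-ARP at level $s$ for which four distinct signals have the same magnitudes.*

*(b) For $s=s_*+\epsilon$ with $0<\epsilon\le c$, a matrix with 1-ARP at level $s$ and $\kappa_1(A)\le C\epsilon$.*

*Proof.* (a) Choose $\sigma<s_p$ with $\sigma/(1+2\sigma)>s$. Take $W\in\mathbb R^{N\times(n-1)}$ from Lemma 4.7 and put $L=\lfloor\sigma N\rfloor$. Let $A$ be block diagonal, with a column of $2L+1$ ones as its first block and $W$ as its second. Both blocks satisfy $p$-ARP of order $L$, and hence so does $A$. For large $N$ we have $L/m>s$. For any $x'\ne0$, the four signals $(\pm1,\pm x')$ have the same magnitudes.

(b) Take $W\in\mathbb R^{N\times n}$ satisfying Lemma 4.7 both for $\sigma=s_1-\epsilon$ and for $1/10$, and write $c_0=c(1/10)$. By the law of large numbers we may also assume $\|We_1\|_1\le N$ and $\|We_2\|_1\ge N/2$. Put
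$$L=\lfloor\sigma N\rfloor,\qquad \ell=\lceil10\epsilon N\rceil,\qquad k=2L-2\ell,\qquad\eta=\frac{4\ell}{c_0N}.$$
Form $A$ by appending to $W$ a total of $k$ copies of the row $e_1^T/\eta$. As $N\to\infty$,
$$\frac Lm\to\frac{s_1-\epsilon}{1+2s_1-22\epsilon}.$$
This limit exceeds $s_*+\epsilon$ for small $\epsilon$, because its derivative at $\epsilon=0$ is $(20s_1-1)/(1+2s_1)^2>1$. For small $\epsilon$ and large $N$ we also have $\ell\le N/10$ and $k\ge N/3$.

Let $z=|Ax|\wedge|Ay|$ and $d=\min\{\|x\|,\|y\|\}$. On the new rows $z$ takes a single value $\lambda\le d/\eta$. Suppose $|T|\le L$ and $T$ contains $j$ new rows. The new rows then contribute $(k-2j)\lambda$ to $\|z_{T^c}\|_1-\|z_T\|_1$.

- If $2j\le k$, the whole difference is at least $c(\sigma)Nd$.
- If $2j>k$, then $T$ contains fewer than $\ell$ rows of $W$. The difference is at least $c_0Nd-2\ell d/\eta=c_0Nd/2$.

So $A$ satisfies 1-ARP of order $L$. Finally, $u=\eta Ae_1$ and $v=Ae_2$ satisfy $\|u\|_1,\|v\|_1\ge N/3$ and $\||u|\wedge|v|\|_1\le\eta N$. Hence $\kappa_1(A)\le3\eta\le C\epsilon$. ∎

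## 5. Sharpness

ARP is unchanged by a change of basis in $\mathbb R^n$, so we measure distances in the norms induced by $A$.

**Theorem 5.1.** *Let $A$ satisfy $p$-ARP of order $L\ge sm$ for $\psi\in(0,1)$, and let $|Ax_*|^p-b$ have at most $L$ nonzero entries.*

*(a) If $p=1$, $s>s_*$ and $n\ge C(s-s_*)^{-4}$, then for all $x$,*
$$f_1(x)-f_1(x_*)\ge c\,(s-s_*)\,\frac{1-\psi}{1+\psi}\,\min_\pm\|A(x\pm x_*)\|_1 .$$

*(b) If $p=2$, $s\ge s_2'$ and $n\ge n_0$, then for all $x$,*
$$f_2(x)-f_2(x_*)\ge c\,\frac{1-\psi}{1+\psi}\,\|Ax_*\|\,\min_\pm\|A(x\pm x_*)\| .$$

*In both cases $\operatorname{argmin}f_p=\{\pm x_*\}$.*

*Proof.* Let $T$ be the support of the noise and let $z=\big||Ax|^p-|Ax_*|^p\big|$. As in [2], the triangle inequality and (2.1) give
$$f_p(x)-f_p(x_*)\ge\|z_{T^c}\|_1-\|z_T\|_1\ge\frac{1-\psi}{1+\psi}\|z\|_1 .$$
Bound $\|z\|_1$ from below by Theorem 4.2 or Theorem 4.6. In particular, $z\neq0$ unless $x=\pm x_*$. For (b), use also $\max_\pm\|A(x\pm x_*)\|\ge\|Ax_*\|$. ∎

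## 6. Concluding Remarks

For $p=1$ and levels above $s_*$, ARP plays the full role of the Null Space Property: it gives uniqueness and sharpness with no distributional hypothesis. The results also limit what ambiguous designs can correct. For example, a matrix with entries $\pm1$ gives the same magnitudes to all the signals $\pm e_j$. By Theorem 4.4(a), such a matrix of rank $n$ cannot satisfy 1-ARP at a level above $s_0/2+o(1)\approx0.1195$, compared with $0.2043$ for Gaussian matrices.

Two problems remain open. The first is the exact threshold for $p=2$. We have shown only that it is at least $s_2/(1+2s_2)\approx0.0958$ and strictly less than $s_2$, and our argument gives no explicit value for $s_2'$. The second is the number of minimizers of $f_1$ below $s_0/2$. Using $j$ columns of ones in Theorem 4.8(a) gives $2^{j+1}$ minimizers at every level below $s_1/(1+2js_1)$. We do not know the smallest level at which their number is bounded independently of $n$.

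## 7. Appendix

**Proof of Lemma 3.2.** Put $\nu=n/(2m)$. Among the subspaces $V\subseteq\mathbb R^n$ that maximize $\nu\,\#\{i:a_i\in V\}-\dim V$, choose one of largest dimension. This quantity is nonnegative at $\{0\}$ and negative at $\mathbb R^n$, so $V\ne\mathbb R^n$. Since $A$ has rank $n$, the set $H=\{i:a_i\notin V\}$ is nonempty.

For $i\in H$, let $q_i$ be the normalized projection of $a_i$ onto $V^\perp$. Comparing $V$ with $V\oplus U$ shows that $\nu\,\#\{i\in H:q_i\in U\}<\dim U$ for every nonzero subspace $U\subseteq V^\perp$. By compactness of the Grassmannians, there are $\delta,\gamma\in(0,1)$ such that, for all these $U$,
$$\nu\,\#\{i\in H:\operatorname{dist}(q_i,U)<\delta\}\le\dim U-\gamma .\tag{7.1}$$

For positive definite $P$ on $V^\perp$, set
$$\Psi(P)=\log\det P-\operatorname{tr}P-\nu\sum_{i\in H}\log(q_i^TPq_i).$$
We show that $\Psi$ attains its maximum. Let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of $P$, and let $U_j$ be the span of the first $j$ eigenvectors. Let $N_j$ be the number of $i\in H$ with $\operatorname{dist}(q_i,U_j)<\delta$, so that $N_0=0$ and $N_k=|H|$. If $\operatorname{dist}(q_i,U_{j-1})\ge\delta$, then $q_i^TPq_i\ge\delta^2\lambda_j$. Summation by parts and (7.1) give
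$$\begin{aligned}\Psi(P)&\le C_A-\lambda_k+\sum_{j=1}^k\big(1-\nu(N_j-N_{j-1})\big)\log\lambda_j\\&\le C_A-\lambda_k+(k-\nu|H|)\log\lambda_k-\gamma\log(\lambda_k/\lambda_1),\end{aligned}$$
with $C_A$ independent of $P$. Since $k-\nu|H|>0$, the superlevel sets of $\Psi$ are compact.

At a maximizer, $P^{-1}-I=\nu\sum_{i\in H}q_iq_i^T/(q_i^TPq_i)$. The unit vectors $\theta_i=P^{1/2}q_i/\|P^{1/2}q_i\|$ therefore satisfy
$$\nu\sum_{i\in H}\theta_i\theta_i^T=I-P\preceq I .$$
Let $g$ be a standard Gaussian vector in $V^\perp$, and put $h=AP^{1/2}g$ and $G_i=\theta_i^Tg$. Then $h$ has the required form, and $\sum_j(\theta_i^T\theta_j)^2\le1/\nu$, which is (3.1). ∎

**Proof of Lemma 3.3.** Terms with $c_i=0$ vanish on both sides, so we discard them.

We first bound the expectations. Let $Z$ be admissible. Since $\omega_M(r)-\omega(r)\le(r/2-M)_+\le r^2/(16M)$, we have $\mathbb E\,\omega_M(tZ)\le\Omega_Z(t)+t^2/M$. For $t\ge144$ we use instead that $\omega_M\le-1$ on $[4,\infty)$, which gives
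$$\mathbb E\,\omega_M(tZ)\le\tfrac32\,\mathbb P(tZ<4)-1\le-\tfrac12 .$$
Hence
$$\mathbb E\,\omega_M(tZ)\le\Omega_Z(t)+C/M\qquad\forall\,t>0 .\tag{7.2}$$

We next bound the fluctuations. Let $Y_i$ be square integrable even functions of $(G_i,G_i')$. They have no Hermite component of degree one, so Mehler's formula gives
$$|\operatorname{Cov}(Y_i,Y_j)|\le(\mathbb E\,G_iG_j)^2\,(\operatorname{Var}Y_i\operatorname{Var}Y_j)^{1/2}.$$
By (3.1),
$$\operatorname{Var}\Big(\frac1m\sum_{i\in S}Y_i\Big)\le\frac2{mn}\sum_{i\in S}\operatorname{Var}Y_i .\tag{7.3}$$

Put $\chi(\tau)=\omega_M(e^\tau)$. Both $\sup|\chi'|$ and $\int|\chi'|$ are at most $M+1$. Therefore
$$\int\operatorname{Var}\chi(\tau+\log Z_i)\,d\tau\le\mathbb E\int\big(\chi(\tau+\log Z_i)-\chi(\tau)\big)^2d\tau\le(M+1)^2\,\mathbb E|\log Z_i|,$$
$$\int\operatorname{Var}\chi'(\tau+\log Z_i)\,d\tau\le\int\chi'^2\le(M+1)^2 .$$
Admissibility gives $\mathbb E|\log Z_i|\le C$. By translation invariance, the two integrals on the left do not change when $Z_i$ is replaced by $c_iZ_i$.

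Now consider the Lipschitz random function
$$X(\tau)=\frac1m\sum_{i\in S}\Big(\chi\big(\tau+\log(c_iZ_i)\big)-\mathbb E\,\chi\big(\tau+\log(c_iZ_i)\big)\Big).$$
Apply (7.3) to $X(\tau)$ and to $X'(\tau)$, and integrate over $\tau\in\mathbb R$. This gives
$$\mathbb E\sup_\tau X(\tau)^2\le\mathbb E\int(X^2+X'^2)\,d\tau\le CM^2/n .$$
Markov's inequality and (7.2) complete the proof. ∎

**Proof of Lemma 4.3.** After changing the signs of some coordinates, the subspace consists of the multiples of the nonzero vectors
$$w(\theta)=\big(\rho_i\sin(\vartheta_i-\theta)\big)_{i\in S},\qquad\rho_i\ge0,\quad\vartheta_i\in[0,\pi).$$
Suppose $|S|\le3L$. Order the angles $\vartheta_i$ and split $S$ into consecutive blocks $T_1,T_2,T_3$, each of size at most $L$. There are $0\le\alpha\le\alpha'<\pi$ such that the angles of these blocks lie in $[0,\alpha]$, $[\alpha,\alpha']$ and $[\alpha',\pi)$, respectively. Put
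$$q(\theta)=\sum_{T_1}w_i(\theta)-\sum_{T_2}w_i(\theta)+\sum_{T_3}w_i(\theta).$$
The hypothesis for $w(0)$ and $T_2$ says that $q(0)>0$. For $w(\alpha)$ and $T_3$ it says that $q(\alpha)<0$. For $w(\alpha')$ and $T_1$ it says that $q(\alpha')>0$. But a nonzero linear combination of $\sin\theta$ and $\cos\theta$ cannot have two zeros in $(0,\pi)$. ∎

**Proof of Lemma 4.5.** Direct integration gives
$$\mathbb E\,\omega(w|G|)=w\phi(0)-2w\phi(1/w)+2\bar\Phi(1/w).\tag{7.4}$$
This function is concave, with maximum $s_0$ at $w=(2\log2)^{-1/2}\approx0.849$.

To bound $B$, let $Z=|G^2-x^2|$ with $x=w/2$, and let $\tau>1$. Use $\omega(r)\le1-r/2$ on $\{|G|>\tau\}$ and $\omega(r)\le r/2$ elsewhere. Then
$$\mathbb E\,\omega(tZ)\le2\bar\Phi(\tau)+\frac t2\big(\mathbb EZ-2\,\mathbb E[Z;|G|>\tau]\big).$$
We have $Z\ge G^2-x^2$, and
$$\mathbb EZ=1-x^2+2\,\mathbb E(x^2-G^2)_+\le1-x^2+\tfrac83\phi(0)x^3 .$$
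So the expression in parentheses is at most
$$D_\tau(x)=1-4\tau\phi(\tau)-4\bar\Phi(\tau)-\big(1-4\bar\Phi(\tau)\big)x^2+\tfrac83\phi(0)x^3 .$$
Consequently $B(w)\le2\bar\Phi(\tau)$ whenever $w\le2$ and $D_\tau(w/2)\le0$.

On $[0,\infty)$ the cubic $D_\tau$ first decreases and then increases. It is therefore negative on an interval as soon as it is negative at both endpoints. Evaluating at the endpoints gives
$$\begin{aligned}
D_{1.53}(x)&\le-0.0094-0.7479x^2+1.064x^3<0&&\text{on }[0,\,0.7],\\
D_{1.58}(x)&\le0.0482-0.7717x^2+1.064x^3<0&&\text{on }[0.35,\,0.39],\\
D_{1.585}(x)&\le0.0539-0.7740x^2+1.064x^3<0&&\text{on }[0.39,\,0.55],\\
D_{1.15}(x)&\le-0.4475-0.4997x^2+1.064x^3<0&&\text{on }[0.7,\,0.94].
\end{aligned}$$
Together with (7.4) and the trivial bound $B\le\frac12$, these give the following upper bounds.

| range of $w$ | $\tau$ | $B$ | $\Omega_0$ | $B+2\Omega_0$ |
|---|---|---|---|---|
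| $[0,\ 0.7]$ | 1.53 | 0.1261 | 0.2311 | 0.5883 |
| $[0.7,\ 0.78]$ | 1.58 | 0.1142 | 0.2375 | 0.5892 |
| $[0.78,\ 1.1]$ | 1.585 | 0.1130 | 0.2391 | 0.5912 |
| $[1.1,\ 1.4]$ | 1.53 | 0.1261 | 0.2216 | 0.5693 |
| $[1.4,\ 1.88]$ | 1.15 | 0.2502 | 0.1681 | 0.5864 |
| $[1.88,\ \infty)$ | none | 0.5 | 0.0427 | 0.5854 |

Every entry in the last column is at most $0.5912$. ∎
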